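# A SPECTRAL THRESHOLD AND ALMOST-EVERYWHERE CONVERGENCE RATES FOR A DERIVATIVE-FREE PROJECTION METHOD ON SYMMETRIC LINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ou and Xu proved the rate $O(k^{-1/2})$ for their derivative-free projection model on strongly monotone Lipschitz equations. We study how far this rate can be improved. Our main results concern symmetric positive definite linear systems with inactive constraints, the residual direction, and step halving from a generic initial stepsize. In this setting $O(\ln^2(1/\epsilon))$ iterations always suffice for accuracy $\epsilon$, and we give a necessary and sufficient spectral condition for linear convergence from every starting point. When the extreme eigenvalues lie in an explicit window, the iteration count is asymptotic to an explicit multiple of $\ln^2(1/\epsilon)$, in every dimension and from almost every starting point. At the upper edge of the window its order is $\ln(1/\epsilon)\ln\ln(1/\epsilon)$. We also construct a constrained nonlinear equation on which the memoryless BFGS algorithm of Ou and Xu needs order $1/\epsilon$ iterations. This is its worst case on strongly monotone Lipschitz equations, up to a logarithm.

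## 1. Introduction

We are concerned with the speed at which derivative-free projection methods solve

$$F(x)=0,\qquad x\in X,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ and $X$ is closed and convex. We write $F_k=F(x_k)$, and all norms are Euclidean.

These methods go back to Solodov and Svaiter [9]. They search along a direction $d_k$ for a trial point $z_k=x_k+\alpha_kd_k$, and then project $x_k$ onto the hyperplane through $z_k$ with normal $F(z_k)$. The stepsize $\alpha_k$ is the largest *trial stepsize* $\alpha\in\{\tau\rho^i:i=0,1,\dots\}$ for which

$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\,\gamma(\|F(x_k+\alpha d_k)\|)\,\|d_k\|^2.\tag{2}$$

Two kinds of weight $\gamma$ are in common use.

I. Weights bounded away from zero, such as $\gamma\equiv1$ [11] and the weight of Ou and Li [7].

II. Weights that vanish with the residual, namely $\gamma(t)=t$ of Li and Li [6] and $\gamma(t)=t/(1+t)$ of Amini and Kamandi [2].

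For weights of the first kind, linear convergence is known for monotone Lipschitz equations with an error bound; see [7] and the general framework in [5]. The contraction estimate in [5] is lost when the lower bound on the weight is zero. The unified model of Ou and Xu [8] uses the weight of [2]. For strongly monotone Lipschitz maps they obtain $\|x_k-x^*\|=O(k^{-1/2})$ [8, proof of Theorem 4.4], and at the end of their Section 5.2 they attribute the missing linear rate to the line search. Upper bounds cannot show whether the loss is real, which equations suffer it, or whether a typical run does. We know of no published result that answers these questions.

We study them first for $F(x)=A(x-x^*)$ with $A$ symmetric positive definite and $X=\mathbb R^n$. We take $d_k=-F_k$ and the value $\rho=1/2$ used in [8], and we assume that no trial stepsize is the reciprocal of an eigenvalue. Then convergence is linear from every starting point if and only if no trial stepsize $\alpha$ and eigenvalue $\lambda$ satisfy

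$$1<\alpha\lambda\le\tfrac32-\alpha\lambda_{\min}.$$

Now suppose that some trial stepsize $\bar\alpha$ gives $b=\bar\alpha\lambda_{\max}\in(1,3/2)$, and put $a=\bar\alpha\lambda_{\min}$. From almost every starting point, the number of iterations needed for accuracy $\epsilon$ is as follows.

| Spectrum | Number of iterations |
|---|---|
| $a+b<3/2$ | $(C(a,b)+o(1))\ln^2(1/\epsilon)$ |
| $a+b=3/2$ | $(C(a,b)+o(1))\ln(1/\epsilon)\ln\ln(1/\epsilon)$ |
| $a+b>3/2$ | $O(\ln(1/\epsilon))$ |

The constant $C(a,b)$ is explicit. It does not depend on $\sigma$, the dimension, the other eigenvalues or the starting point. Every $A$ with condition number above $2$ falls into the first row for suitable $\tau$. So does a test problem of [8], with the parameters used there.

The proof shows that the residual concentrates on the two extreme eigenspaces. This strategy is modelled on the analysis of steepest descent by Akaike [1] and Forsythe [4]; see [10] for recent sharp asymptotics of the Barzilai–Borwein method. Here the iteration is discontinuous and is not scale invariant, so different estimates are needed.

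Section 2 describes the method. Section 3 proves the almost-everywhere rates, and Section 4 proves the criterion for linear convergence. Section 5 gives the lower bound for the practical algorithm of [8]. Section 6 treats two test problems, and Section 7 lists what remains open.

## 2. Description of the method

Unless stated otherwise, $\gamma$ is either weight of kind II, so $t/(1+t)\le\gamma(t)\le t$. The projection onto $X$ is denoted by $P_X$.

**Algorithm Model (AM)** [8]

**Step 0.** Choose $x_0\in X$, $\sigma,\rho\in(0,1)$ and $\tau>0$. Let $k=0$.

**Step 1.** Terminate if $F_k=0$. Otherwise choose a direction $d_k$.

**Step 2.** Find $\alpha_k$ from (2) and put $z_k=x_k+\alpha_kd_k$. Terminate if $F(z_k)=0$.

**Step 3.** Put

$$x_{k+1}=P_X[x_k-\xi_kF(z_k)],\qquad \xi_k=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}.\tag{3}$$

Increase $k$ by one and return to Step 1.

Let $N(\epsilon)$ be the first $k$ with $\min\{\|F_k\|,\|F(z_k)\|\}\le\epsilon$. This is the stopping rule of [8]. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the problem, the parameters and $x_0$, but not on $k$ or $\epsilon$.

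**A1.** $F$ is $L$-Lipschitz and $\mu$-strongly monotone on $\mathbb R^n$, and has a zero $x^*\in X$.

**A2.** There are $c_1,c_2>0$ with $F_k^Td_k\le-c_1\|F_k\|^2$ and $\|d_k\|\le c_2\|F_k\|$ for all $k$.

Write $\Delta_k=\|x_k-x^*\|$. The next lemma is the argument of [8] with one more term retained.

**Lemma 2.1.** *Under A1 and A2, we have $\inf_k\alpha_k>0$ and*

$$\Delta_{k+1}^2\le\Delta_k^2-\Big(\xi_k^2+\frac{2\mu}{L^2}\xi_k\Big)\|F(z_k)\|^2.\tag{4}$$

*Moreover, $\Delta_k=O(k^{-1/2})$ and $N(\epsilon)=O(\epsilon^{-1}\ln(1/\epsilon))$.*

*Proof.* Let $w=F(z_k)$. The definition of $\xi_k$ gives

$$\|x_k-\xi_kw-x^*\|^2=\Delta_k^2-\xi_k^2\|w\|^2-2\xi_kw^T(z_k-x^*).$$

Since $w^T(z_k-x^*)\ge\mu\|w\|^2/L^2$ and $P_X$ is nonexpansive, (4) follows. All trial points are therefore bounded, and the weights in (2) are at most some $\Gamma$.

A rejected stepsize $\alpha$ satisfies $c_1\|F_k\|^2<(L+\sigma\Gamma)\alpha\|d_k\|^2$. Hence $\inf_k\alpha_k>0$ and $\|x_k-z_k\|\ge c\Delta_k$. Now (2) gives $\xi_k\|w\|\ge c\Delta_k^2$, so

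$$\Delta_{k+1}^2\le\Delta_k^2-c\Delta_k^4-c\|F(z_k)\|\Delta_k^2.\tag{5}$$

The term $c\Delta_k^4$ yields $\Delta_{k+1}^{-2}\ge\Delta_k^{-2}+c$. For $k<N(\epsilon)$, the last term yields $\Delta_{k+1}^2\le(1-c\epsilon)\Delta_k^2$, while $\Delta_k>\epsilon/L$. Both bounds follow. $\square$

**Remark 2.1.** If $\gamma\equiv1$, then (2) gives $\xi_k\|w\|^2\ge c\Delta_k^2$, and (4) gives the known linear rate. Every slower rate below is thus caused by the weight.

Sections 3 and 4 use the following assumption, which implies A1 and A2.

**A3.** $F(x)=A(x-x^*)$, where $A$ is symmetric positive definite with distinct eigenvalues $\lambda_1<\dots<\lambda_\ell$, of any multiplicities. Further, $X=\mathbb R^n$, $d_k=-F_k$, $\rho=1/2$, and $\alpha\lambda_i\ne1$ for every trial stepsize $\alpha$ and every $i$.

**Remark 2.2.** The last condition excludes only countably many $\tau$. The results also apply to a constrained problem when $x_0$ lies in a ball centred at $x^*$ and contained in $X$. By the proof of (4), the projection $P_X$ then never acts.

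Under A3, put $B=I-\alpha A$. Uniformly over trial stepsizes, $\|BF_k\|\asymp\|F_k\|\asymp\Delta_k$. In particular, $N(\epsilon)=O(\ln(1/\epsilon))$ is equivalent to R-linear convergence. The test (2) becomes

$$F_k^TBF_k\ge\sigma\alpha\gamma(\|BF_k\|)\|F_k\|^2.\tag{6}$$

**Lemma 2.2.** *Suppose that A3 holds. Let $B=I-\alpha_kA$ and $\hat w=BF_k/\|BF_k\|$. Then*

$$F_{k+1}=\big(I-\eta_kB(I-B)\big)F_k,\qquad \eta_k=\frac{F_k^TBF_k}{\|BF_k\|^2}>0,\tag{7}$$

$$\frac{F_{k+1}^TBF_{k+1}}{F_k^TBF_k}=2\hat w^TB\hat w-1+\eta_k\,\hat w^TB(I-B)^2\hat w.\tag{8}$$

*Proof.* We have $F(z_k)=BF_k$ and $\xi_k=\alpha_k\eta_k$, which gives (7). For (8), expand the numerator using (7) and divide by $F_k^TBF_k=\eta_k\|BF_k\|^2$. $\square$

## 3. Analysis of convergence rate

Throughout this section we assume A3 and the following.

**A4.** There is a trial stepsize $\bar\alpha$ with $1<\bar\alpha\lambda_\ell<3/2$.

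Put

$$a=\bar\alpha\lambda_1,\qquad b=\bar\alpha\lambda_\ell,\qquad p=1-a,\qquad m=b-1,\qquad v_i=1-\bar\alpha\lambda_i.$$

Thus $-1/2<-m\le v_i\le p<1$ and $v_i\ne0$. Let $g_i=g_i(k)$ be the norm of the component of $F_k$ in the $i$-th eigenspace. For a function $h$, write $\langle h\rangle=\sum_ih(v_i)g_i^2$.

Call step $k$ *long* if $\alpha_k\ge2\bar\alpha$, *full* if $\alpha_k=\bar\alpha$, and a *half step* if $\alpha_k=\bar\alpha/2$. By (7), a full step multiplies $g_i$ by

$$|1-\eta_kv_i(1-v_i)|,\qquad \eta_k=\langle v\rangle/\langle v^2\rangle.\tag{9}$$

In a half step $B$ has eigenvalues $(1+v_i)/2$, so $g_i$ is multiplied by

$$\frac{1+\beta v_i^2}{1+\beta},\qquad \beta=\frac{\eta_k}{4-\eta_k}=\frac{\langle1+v\rangle}{\langle(1+v)(1+2v)\rangle}\in\Big[\frac13,\frac1{1-2m}\Big].\tag{10}$$

**Lemma 3.1.** *For almost every $x_0$, we have $g_1g_\ell>0$ for all $k$. For every such $x_0$, eventually $\alpha_k\ge\bar\alpha/2$, and there are infinitely many half steps.*

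*Proof.* Prescribe trial stepsizes $\alpha_0,\dots,\alpha_{k-1}$. The formulas in (7) then define $F_k$ as a rational function of $F_0$. If $F_0=e$ is an eigenvector with eigenvalue $\lambda$, they give $F_k=\prod_j(1-\alpha_j\lambda)e\ne0$. Hence $e^TF_k$ is a nonzero rational function of $F_0$, and it vanishes only on a null set. There are countably many finite sequences of stepsizes, so the first claim follows.

For $\alpha=\bar\alpha/2$, the left side of (6) is at least $\|F_k\|^2/4$. Since $F_k\to0$, this stepsize eventually passes the test. Long and full steps increase $g_\ell$ by (7), because the corresponding eigenvalue of $B$ is negative. As $g_\ell\to0$, half steps must recur. $\square$

From now on, $x_0$ is as in Lemma 3.1. The next lemma shows that a single late half step traps the run.

**Lemma 3.2.** *For all large $k$, step $k$ is either a half step or a full step with $\eta_k\le1$.*

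*Proof.* Choose $\delta>0$ such that every positive $v_i$ satisfies

$$(1+\delta)(1-v_i^4)\le1,\qquad(1+\delta)(1+v_i^2)^2\le4.$$

Define $h(v)=v/(1+v^2)^2$ for $v>0$ and $h(v)=(1+\delta)v$ for $v<0$. At every $v=v_i$,

$$(1+\delta)v(1-v)\le h(v),\qquad(1+\delta)(2v-1)\le4h(v).$$

For $v>0$, these follow from $(1-v)(1+v^2)^2\le1-v^4$ and $2v-1<v$. For $v<0$, they follow from $v(1-v)\le v$ and $2v-1\le4v$.

Suppose that $\langle h\rangle\le0$. Then $F_k^T(I-2\bar\alpha A)F_k=\langle2v-1\rangle\le0$, so all long steps are rejected. Also $\langle v\rangle\le\langle v^2\rangle$, so a full step has $\eta_k\le1$. Such a step decreases $g_i$ when $v_i>0$ and increases it when $v_i<0$. It therefore preserves $\langle h\rangle\le0$.

It remains to show that every late half step produces $\langle h\rangle\le0$. By (10), we need $\langle h(v)(1+\beta v^2)^2\rangle\le0$ before the step.

*Case 1: $\beta\le1$.* Let $S_\pm=\langle\max\{\pm v,0\}\rangle$. The full step was rejected, so $S_+-S_-\le o(\|F_k\|^2)$ by (6). Also $S_++S_-\ge c\|F_k\|^2$. For large $k$ it follows that

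$$\langle h(v)(1+\beta v^2)^2\rangle\le S_+-(1+\delta)S_-\le0.$$

*Case 2: $\beta=1+t$ with $t>0$.* We claim that

$$h(v)(1+\beta v^2)^2\le\frac{4+t}{8}(1+v)\big(\beta(1+2v)-1\big)\tag{11}$$

at every $v=v_i$. This suffices, because $\langle\cdot\rangle$ of the right side is zero by (10).

For $0<v<1$, the left side is at most $v(1+t/2)^2$. The right side is at least $v(4+t)(2+3t)/8$, which is larger.

For $v=-y$ with $0<y<1/2$, it is enough to prove

$$y+2ty^3\ge\frac{4+t}{8}(1-y)\big(2y-t(1-2y)\big).$$

If the right side is positive, dropping the factor $1-y$ shows that it is at most $y+t(10y-4)/8$. The arithmetic–geometric mean inequality gives $16y^3+2+2\ge12y$, and (11) follows. $\square$

**Lemma 3.3.** *Let $1<i<\ell$, and suppose that $v_i<0$ or $a+b\le3/2$. Then there is $\vartheta\in(0,1)$ such that $g_i\le C\vartheta^j\|F_k\|$, where $j$ is the number of half steps before step $k$.*

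*Proof.* For $0<\eta\le1$ and $\beta$ in the interval in (10), let

$$U(v)=\ln(1-\eta v(1-v)),\qquad V(v)=\ln(1+\beta v^2).$$

We find $\theta\in[0,1]$, depending only on $i$, such that

$$U(v_i)\le\theta U(p)+(1-\theta)U(-m),\qquad V(v_i)<\theta V(p)+(1-\theta)V(-m).\tag{12}$$

If $v_i<m$, then $|v_i|<m$ and $\theta=0$ works. This covers all negative $v_i$, so we may now assume $a+b\le3/2$, that is, $p\ge m+1/2$. If $1-p\le v_i<p$, then $\theta=1$ works.

In the remaining case, $m\le v_i<1-p\le1/2-m$. Thus $m<1/4$ and $\beta<2$. Take $\theta=v_i/p<1$. On $[0,1]$, the second derivative of $U$ has the sign of $2-\eta(1-2v+2v^2)>0$. Since $U(0)=0$, convexity gives $U(v_i)\le\theta U(p)$. The function $V(v)/v$ increases on $(0,1]$, because

$$\ln(1+s)\le\frac{s}{\sqrt{1+s}}<\frac{2s}{1+s}\qquad(0<s\le2).$$

Hence $V(v_i)\le\theta V(p)$. As $U(-m)$ and $V(-m)$ are positive, (12) holds.

By Lemma 3.2 and (12), the ratio $g_i/(g_1^\theta g_\ell^{1-\theta})$ does not increase in late full steps. Since $\beta$ ranges over a compact interval, each half step multiplies this ratio by at most some $\vartheta<1$. Its denominator is at most $\|F_k\|$, which proves the lemma. $\square$

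We next describe the limiting motion. Assume $a+b\le3/2$, and put

$$\chi=3-2(a+b)=2(p-m)-1\in[0,1),\qquad u_*=p/m.$$

Suppose for the moment that only $g_1$ and $g_\ell$ are nonzero, and let $u=g_\ell^2/g_1^2$. Then $\langle v\rangle$ has the sign of $u_*-u$. A full step maps $u$ to

$$T(u)=u\Big(\frac{1+mb\,\eta(u)}{1-pa\,\eta(u)}\Big)^2,\qquad\eta(u)=\frac{p-mu}{p^2+m^2u}.\tag{13}$$

Here $\hat w^TB\hat w=p-m+pm\,\eta(u)$, so the right side of (8) equals

$$\chi+\eta(u)G(u),\qquad G(u)=2pm+\frac{p^3a^2-m^3b^2u}{p^2+m^2u}.\tag{14}$$

We have $p>1/2$, $p>2m$ and $b<3/2$. Hence, for $0<u\le u_*$,

$$G(u)\ge m\Big(2p-\frac{b^2m}{p+m}\Big)>\frac m4.$$

A full step thus preserves $\langle v\rangle>0$, and $u<T(u)<u_*$ on $(0,u_*)$. Every orbit of $T$ in this interval therefore increases to $u_*$.

A half step taken at $u_*$ has $\beta=\beta_*:=1/(1+2pm)$. It produces the first term of the sequence

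$$\bar u_0=u_*\Big(\frac{1+\beta_*m^2}{1+\beta_*p^2}\Big)^2<u_*,\qquad\bar u_{i+1}=T(\bar u_i).$$

Define

$$\Lambda=\ln\frac{1+\beta_*}{1+\beta_*p^2}-\sum_{i=0}^\infty\ln\big(1-pa\,\eta(\bar u_i)\big).\tag{15}$$

The $i$-th term of the series has modulus at most $\frac12\ln(\bar u_{i+1}/\bar u_i)$. Hence $0<\Lambda<\infty$, and $\Lambda$ depends only on $a$ and $b$.

**Theorem 3.4.** *Suppose that A3 and A4 hold. For almost every $x_0$, the following statements hold as $\epsilon\to0$.*

*(i) If $a+b<3/2$, then*

$$N(\epsilon)\sim\frac{\ln^2(1/\epsilon)}{2\Lambda\ln(1/\chi)}.$$

*Equivalently, $\ln(1/\Delta_k)\sim\sqrt{2\Lambda\ln(1/\chi)\,k}$.*

*(ii) If $a+b=3/2$, then*

$$N(\epsilon)\sim\frac{\ln(1/\epsilon)\,\ln\ln(1/\epsilon)}{\Lambda\ln2}.$$

*Proof.* Let $k_j$ be the index of the $j$-th half step, and let $u_k=g_\ell^2/g_1^2$. Let $\omega_k$ be the fraction of $\|F_k\|^2$ outside the two extreme eigenspaces. By Lemma 3.3, $\omega_k=O(\vartheta^{2j})$ for $k\ge k_j$. We consider only large $k$, so that Lemma 3.2 applies.

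*Step 1: the limiting cycle.* We have

$$\frac{\langle v\rangle}{\|F_k\|^2}=\frac{p-mu_k}{1+u_k}+O(\omega_k).$$

By (6), a full step requires $u_k\le u_*+o(1)$, and a half step requires $u_k\ge u_*-o(1)$. Full steps increase $u_k$ by a bounded factor. Half steps multiply it by a factor in a compact subinterval of $(0,1)$. Hence $u_k$ stays in a compact subset of $(0,\infty)$, and full steps recur.

A full step gives $u_{k+1}=T(u_k)+o(1)\le u_*+o(1)$. Thus $\limsup u_k\le u_*$, and so $u_{k_j}\to u_*$. By continuity and induction on $i$,

$$u_{k_j+1+i}\to\bar u_i\quad(j\to\infty)\qquad\text{for each fixed }i\ge0,\tag{16}$$

and step $k_j+1+i$ is full for large $j$.

*Step 2: the progress in one cycle.* Consider $\ln\big(g_1(k_j)/g_1(k_{j+1})\big)$. By (16), the contributions of the half step and the first $i$ full steps converge to the corresponding terms of (15). The remaining full steps decrease $g_1$ and increase $g_\ell$. Their total contribution therefore lies between $0$ and

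$$\tfrac12\ln(u_{k_{j+1}}/u_{k_j+1+i}),$$

which tends to $\frac12\ln(u_*/\bar u_i)$. Letting $i\to\infty$ shows that $\ln\big(g_1(k_j)/g_1(k_{j+1})\big)\to\Lambda$. Since $g_1$ decreases and $g_1\asymp\|F_k\|$, we obtain

$$\|F_k\|\asymp\|F_{k_j}\|=e^{-(\Lambda+o(1))j}\qquad(k_j\le k\le k_{j+1}).\tag{17}$$

*Step 3: the length of one cycle.* For $k_j<k\le k_{j+1}$, let $q_k=\langle v\rangle/\|F_{k_j}\|^2$. By (6) and (17), step $k$ is full exactly when $q_k$ is at least a threshold of size $e^{-(\Lambda+o(1))j}$. On full steps, $\eta_k\asymp q_k$ and $G(u_k)\asymp1$. By (8) and (14),

$$q_{k+1}/q_k=\chi+\eta_kG(u_k)+O(\vartheta^{2j}).\tag{18}$$

Fix a large $i$. By (16), $q_{k_j+1+i}$ is bounded away from zero as $j\to\infty$. For the rest of the cycle, $u_k$ lies between $\bar u_i-o(1)$ and $u_*+o(1)$. On this part of the cycle, $\eta_k$ is thus as small as we wish when $i$ and then $j$ are large.

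If $\chi>0$, the ratio in (18) is consequently arbitrarily close to $\chi$ after a bounded number of steps. Therefore

$$k_{j+1}-k_j\sim\frac{\Lambda j}{\ln(1/\chi)},\qquad k_j\sim\frac{\Lambda j^2}{2\ln(1/\chi)}.$$

If $\chi=0$, fix $0<c<\min\{\Lambda,2\ln(1/\vartheta)\}$. While $q_k\ge e^{-cj}$, the step is full and (18) gives $q_{k+1}\asymp q_k^2$. Thus $\ln(1/q_k)$ doubles up to a bounded additive error. For large $i$, its value at $k=k_j+1+i$ is bounded and exceeds twice that error. Hence $q_k$ falls below $e^{-cj}$ after $\log_2j+O(1)$ steps. Each further full step multiplies $|q_k|$ by $O(e^{-cj})$, so only $O(1)$ more are possible. Therefore

$$k_{j+1}-k_j=\log_2j+O(1),\qquad k_j\sim j\log_2j.$$

Finally, by (17), accuracy $\epsilon$ is reached in a cycle with $j\sim\ln(1/\epsilon)/\Lambda$. Substituting this into the two formulas for $k_j$ proves (i) and (ii). $\square$

## 4. A criterion for linear convergence

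We now show that the order $\ln^2(1/\epsilon)$ and the threshold $3/2$ are both sharp.

Fix a small $\delta>0$, and call step $k$ *stalled* if $\eta_k\le\delta$. Below, the constants in $O(\delta)$ do not depend on $\delta$.

**Lemma 4.1.** *Suppose that A3 holds and $\delta$ is small enough. A step that is not stalled reduces $\Delta_k$ by a fixed factor. If steps $k$ and $k+1$ are both stalled, then $\alpha_{k+1}=\alpha_k$ and, in the notation of Lemma 2.2,*

$$0<\frac{F_{k+1}^TBF_{k+1}}{F_k^TBF_k}=2\hat w^TB\hat w-1+O(\delta).\tag{19}$$

*Proof.* The first claim follows from (4), because $\xi_k=\alpha_k\eta_k$ and $\inf_k\alpha_k>0$.

Let $R_k=F_k^TAF_k/\|F_k\|^2$. At a stalled step, (7) gives $\alpha_kR_k=1+O(\delta)$ and $R_{k+1}=R_k(1+O(\delta))$. Two consecutive stalled steps thus have $\alpha_{k+1}/\alpha_k=1+O(\delta)$. This ratio is a power of two, so it equals one. Now (19) follows from (6) and (8). $\square$

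**Theorem 4.2.** *Suppose that A3 holds.*

*(i) For every $x_0$, we have $N(\epsilon)=O(\ln^2(1/\epsilon))$.*

*(ii) Convergence is R-linear from every $x_0$ if and only if no trial stepsize $\alpha$ and eigenvalue $\lambda$ satisfy*

$$1<\alpha\lambda\le\tfrac32-\alpha\lambda_1.\tag{20}$$

*(iii) If A4 holds and $a+b>3/2$, then convergence is R-linear from almost every $x_0$.*

*Proof.* (i) By Lemma 4.1, only $O(\ln(1/\epsilon))$ steps before $N(\epsilon)$ are not stalled. Along consecutive stalled steps, $B$ is fixed. Since $\hat w^TB\hat w\le1-\alpha_k\lambda_1$, (19) shows that $F_k^TBF_k$ decreases geometrically along these steps when $\delta$ is small. This quantity is bounded above, and by (6) it is at least $c\epsilon^3$ for $k<N(\epsilon)$. Each block of stalled steps therefore has length $O(\ln(1/\epsilon))$.

(ii) Suppose that (20) holds for some pair. The iteration preserves the plane through $x^*$ spanned by eigenvectors for $\lambda_1$ and $\lambda$. Theorem 3.4 applies in this plane and gives runs that are not R-linear.

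Conversely, suppose that no pair satisfies (20). At a stalled step, $B$ has eigenvalues of both signs, because $\eta_k>0$ and a positive definite $B$ would give $\eta_k\ge1$. Let $p'=1-\alpha_k\lambda_1$, and let $-m'=1-\alpha_k\lambda$ be the negative eigenvalue of $B$ closest to zero. Every eigenvalue $v$ of $B$ satisfies

$$v(v-p')(v+m')\le0,\quad\text{that is,}\quad v^3\le(p'-m')v^2+p'm'v.\tag{21}$$

Hence $\hat w^TB\hat w\le p'-m'+p'm'\eta_k$. The right side of (19) is then at most

$$3-2\alpha_k(\lambda_1+\lambda)+O(\delta).$$

Only finitely many pairs have $\alpha\lambda>1$, and each of them has $\alpha(\lambda_1+\lambda)>3/2$. This bound is therefore negative for small $\delta$. Thus no two consecutive steps are stalled, and Lemma 4.1 gives R-linear convergence.

(iii) Take $x_0$ as in Lemma 3.1. By Lemma 3.2, every late stalled step is full. Use (21) with $p'=p$ and $m'=m$. It can fail only at eigenvalues in $(-m,0)$, whose share of $\|F_k\|^2$ tends to zero by Lemma 3.3. The right side of (19) is thus at most $3-2(a+b)+O(\delta)+o(1)$, which is eventually negative. We conclude as in (ii). $\square$

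**Corollary 4.3.** *Suppose that A3 holds, and let $\kappa=\lambda_\ell/\lambda_1$.*

*(i) If $\kappa\le2$, then convergence is R-linear from every starting point.*

*(ii) Let $\kappa>2$ and $\tau_0>1/\lambda_\ell$. If $\ln\tau$ is uniformly distributed on $[\ln\tau_0,\ln2\tau_0]$, then Theorem 3.4(i) applies with probability $\log_2\frac{3\kappa}{2\kappa+2}$.*

*Proof.* If $\kappa\le2$, then $\alpha\lambda>1$ forces $\alpha\lambda_1>1/2$, so (20) is impossible.

For (ii), let $b$ be the unique number of the form $\tau2^{-i}\lambda_\ell$ in $(1,2]$. Then $\log_2b$ is uniform on $(0,1]$. The condition $a+b<3/2$ reads $b<3\kappa/(2\kappa+2)$. $\square$

The probability in (ii) tends to $\log_2(3/2)\approx0.585$ as $\kappa\to\infty$.

## 5. The practical algorithm

For nonlinear equations the loss can be much larger, and the direction proposed in [8] does not prevent it.

### 5.1. Algorithm

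Consider AM in $\mathbb R^2$ with

$$d_0=-F_0,\qquad d_k=-H(x_k-x_{k-1},F_k-F_{k-1})F_k\quad(k\ge1).\tag{22}$$

Algorithm 5.1 of [8], which builds on [3], has this form. For parameters $r>0$ and $\nu\in[1,2)$, and with $\hat y=y+rs$, it uses

$$H(s,y)=\theta I-\theta\frac{s\hat y^T+\hat ys^T}{s^T\hat y}+\Big(1+\nu\theta\frac{\|\hat y\|^2}{s^T\hat y}\Big)\frac{ss^T}{s^T\hat y},\qquad\theta=\frac{s^T\hat y}{(2-\nu)\|\hat y\|^2}.$$

We need only the following properties, where $e_1=(1,0)^T$.

**A5.** On $\{s^Ty>0\}$, the matrix $H(s,y)$ is continuous and positive definite, and $H(ts,ty)=H(s,y)$ for $t\ne0$. For $f=(1,-\delta)^T$, the vector $D=-H(e_1,f)f$ has $D_2>0$ for small $\delta>0$, and $D_2\to0$ as $\delta\to0$.

For the matrix above, $H\hat y$ is parallel to $s$. This gives $D_2=r\theta\delta/(1+r)$, so A5 holds. It also holds for $H=I$ and for both Barzilai–Borwein scalings of $I$. By compactness, A1 and A5 imply A2.

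### 5.2. Convergence property

**Theorem 5.1.** *Let $\sigma,\rho\in(0,1)$ and $\tau>0$ be arbitrary, and let $H$ satisfy A5. There are a real analytic map $F$ satisfying A1 with $X=\mathbb R_+^2$, and a point $x_0\in X$, such that AM with (22) has*

$$\Delta_k\asymp1/k,\qquad N(\epsilon)\asymp1/\epsilon.$$

*Proof.* Take $f$ and $D$ as in A5. As $\delta\to0$, $D_1$ tends to a negative number. Put

$$\pi=-D^Tf>0,\qquad w=(1+\tau\pi)\,(1,-D_1/D_2)^T.$$

Then $w^TD=0$, and both coordinates of $w$ are positive for small $\delta$. Define a matrix $M$ by

$$Me_1=f,\qquad M(e_1+\tau D)=w.$$

We have $e_1^TMe_1=1$, $D^TMD=\pi/\tau$ and $e_1^TMD+D^TMe_1=0$. Hence $x^TMx\ge2\mu\|x\|^2$ for some $\mu>0$. Moreover,

$$M_{22}=\frac{(w_2+\delta)/\tau+\delta D_1}{D_2}\to\infty\quad(\delta\to0),\qquad f^TMf\le2+2\delta^2M_{22}.$$

We can therefore fix $\delta$ so that

$$M_{22}\min\{\tau,\ \rho/(2f^TMf)\}\ge1.\tag{23}$$

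For $K>0$ to be chosen, and with $e_2=(0,1)^T$, let

$$F(x)=Mx+\psi(e_2^Tx)\,e_1,\qquad\psi(t)=\frac\mu K(1-\cos Kt).$$

Since $|\psi'|\le\mu$, A1 holds with $x^*=0$. Also $F(te_1)=tf$. We start at $x_0=t_0e_1$, where $t_0>0$ is chosen small after $K$.

Suppose that $x_k=t_ke_1$ with $t_k>0$, and that $W=F(z_k)$ has $W_2>0$. By (2) and strong monotonicity,

$$0<\xi_k\|W\|^2=W^T(x_k-z_k)<t_kW_1.$$

Thus $0<\xi_kW_1<t_k$, and the projection onto $X$ gives

$$x_{k+1}=t_{k+1}e_1,\qquad t_{k+1}=t_k-\xi_kW_1\in(0,t_k).\tag{24}$$

At $k=0$, the left side of (2) is $t_0^2(\|f\|^2-\alpha f^TMf)+O(t_0^3)$, and the right side is $O(t_0^3)$. For small $t_0$, every trial stepsize $\alpha\le1/(2f^TMf)$ passes. By (23), $\alpha_0M_{22}\ge1$. Hence $W_2=t_0\delta\big(\alpha_0(1+M_{22})-1\big)>0$, and (24) applies.

Now let $k\ge1$, and suppose that (24) has held so far. The secant pair is a nonzero multiple of $(e_1,f)$, so $d_k=t_kD$ and

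$$F(x_k+\tau d_k)=t_kw+\psi(\tau D_2t_k)e_1.$$

For $\alpha=\tau$, the left side of (2) is

$$\tfrac12\mu K\tau^2D_2^2|D_1|\,t_k^3+O(t_k^5).$$

The right side is at most $\sigma\tau\|w\|\|D\|^2t_k^3+O(t_k^4)$. Choose $K$ so that the first leading coefficient exceeds the second. For small $t_0$, we then have $\alpha_k=\tau$ and $W_2=t_kw_2>0$, so (24) holds again.

The same expansions give $t_{k+1}=t_k-ct_k^2+O(t_k^3)$ with $c>0$. Hence $kt_k\to1/c$. Since $\|F_k\|\asymp\|F(z_k)\|\asymp t_k$, the theorem follows. $\square$

By Lemma 2.1, this lower bound on $N(\epsilon)$ is sharp up to the factor $\ln(1/\epsilon)$.

**Remark 5.1.** For the error $\Delta_k$ itself, the exponent $1/2$ of [8] is attained within the model. Identify $X=\mathbb R^2$ with $\mathbb C$, take $d_k=-F_k$, and let

$$\tau F(x)=x+|x|^2(\mathrm i-|x|)x$$

near $0$. Cut off the second term outside a small ball, so that A1 holds. For small $t=|x|$, the first trial point is $z=t^2(t-\mathrm i)x$. The unit vector $\hat w$ along $F(z)$ satisfies $\hat w^Tx=t^2+O(t^4)$ and $\hat w^Tz=O(t^3)$. Since $\sigma<1$, this trial point is accepted. The next iterate has squared norm

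$$t^2-(\hat w^Tx)^2+(\hat w^Tz)^2=t^2-t^4+O(t^6).$$

Thus $\sqrt k\,\Delta_k\to1$ from every small $x_0\ne0$.

## 6. Application to test problems

We take $\tau=1$ and $\rho=1/2$ as in [8], and use the direction $d_k=-F_k$.

Problem 9 of [8] is

$$\operatorname{tridiag}(1,\tfrac52,1)\,x=(1,\dots,1)^T,\qquad X=\mathbb R^n_+.$$

Let $n\ge4$ and $\zeta=-1/2$. The solution has the positive coordinates

$$x_i^*=\frac29\Big(1-\frac{\zeta^i+\zeta^{n+1-i}}{1+\zeta^{n+1}}\Big),$$

so Remark 2.2 applies. The eigenvalues are $5/2+2\cos(j\pi/(n+1))$ for $1\le j\le n$. None is an integer, because $2\cos(j\pi/(n+1))$ is an algebraic integer. Hence no trial stepsize is the reciprocal of an eigenvalue.

Assumption A4 holds with $\bar\alpha=1/4$, and $a+b=5/4$, so $\chi=1/2$. For every $n\ge4$ and almost every starting point near $x^*$, Theorem 3.4 gives

$$N(\epsilon)\sim\frac{\ln^2(1/\epsilon)}{2\Lambda\ln2}.$$

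As $n\to\infty$, $(a,b)\to(1/8,9/8)$. At these values (15) gives $\Lambda\approx0.326$, and the constant is about $2.2$. With $\gamma\equiv1$, the same method converges linearly on this problem by Remark 2.1.

The critical case also occurs. The Jacobian of Problem 10 of [8] at its solution is $\operatorname{tridiag}(-1,3,-1)$. If $n\ge3$ and $3\nmid n+1$, the unconstrained linear system with this matrix satisfies A3 and A4, with $\bar\alpha=1/4$ and $a+b=3/2$. Theorem 3.4(ii) therefore applies to it.

## 7. Concluding remarks

The missing linear rate in [8] reflects the actual behaviour of the line search. Under A3, linear convergence fails from some starting point exactly when (20) holds for some pair. If that pair involves the largest eigenvalue, it fails from almost every starting point, at the rates given in Theorem 3.4. On nonlinear constrained equations, the practical algorithm of [8] can need order $1/\epsilon$ iterations.

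Some questions remain open. When the scaled largest eigenvalue lies in $[3/2,2)$ and an interior eigenvalue satisfies (20), slow runs exist, but we have not determined whether they have positive measure. We have no almost-everywhere result for $\rho\ne1/2$ or for other directions. Finally, a logarithmic factor separates Theorem 5.1 from Lemma 2.1.
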